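# The Limits of Bias Correction for BFS and Other Graph Traversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random graph with given degrees, Breadth First Search (BFS), Depth First Search (DFS), Snowball Sampling (SBS) and Respondent-Driven Sampling (RDS) have the same bias, and this bias can be corrected. We ask what can be corrected on an arbitrary topology with a spectral gap, starting from a uniformly random seed.

First, we study BFS on graphs with at most $n$ nodes whose degree tail is bounded by a power law of exponent $\tau>2$. For node attributes of mean square at most one, we estimate the mean from $m$ sampled nodes with error of order
$$\left(\frac{\log(2n/m)}{\log m\,\log n}\right)^{\gamma},$$
where $\gamma$ is an explicit function of $\tau$ and the gap. For a dense set of gap values and a large enough tail constant, no estimator does better, at any sample size up to a fixed fraction $f<1$ of $n$. In the worst case, a BFS covering 99% of the graph therefore leaves an error that decays only polylogarithmically.

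Second, we show that the other three traversals can be impossible to correct. For every $\varepsilon>0$ we construct bounded-degree expanders on which randomized DFS, RDS with $b\ge2$ coupons and SBS with $b\ge3$ names collect $n^{1-\varepsilon}$ nodes, but visit only $O(1)$ nodes in expectation from one half of the graph. Even if the whole graph is disclosed, $s$ such crawls are worth only $O(s)$ uniform samples.

## I. Introduction

Online social networks, the Web and hidden human populations are usually measured by following links from a seed. The methods in use fall into two families.

*Random walks* may return to a node. Their stationary law is known on every undirected graph, so their bias can be removed without a model of the topology.

*Graph traversals* never sample a node twice. They include BFS, DFS, SBS and RDS. Kurant, Markopoulou and Thiran [1] analyzed them in the random graph $RG(p_k)$ with degree distribution $p_k$, and found that:

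- all the traversals have the same bias;
- this bias agrees with that of a random walk when the sampled fraction is small;
- it can be corrected at every sampled fraction.

They also constructed BFS estimators that are unbiased on every topology, but found their variance too large for practical use. This leaves a basic question. Is the large variance a defect of those estimators, or is the information missing from the sample?

*Contributions.* We answer this question in the worst case over graphs with a spectral gap. Table I gives an overview.

First, we find the optimal error of BFS under a power-law bound on the degrees (Theorem 1). The bias can always be removed, but only at a polylogarithmic rate. For example, take $\tau=3$, eigenvalue bound $0.8$ and a large tail constant. The optimal error has order $1/\log m$ for $m\le\sqrt n$, and order $1/\log^2 n$ for $m=0.99n$.

Second, we construct bounded-degree expanders that trap DFS, SBS and RDS (Theorem 2). Each of these crawls spends its whole budget while almost entirely avoiding half of the nodes. No estimator is then consistent, including one that knows every inclusion probability. BFS and random walks are consistent on the same graphs.

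| Method | Graphs with a spectral gap | Best worst-case error |
|---|---|---|
| Random walk | bounded average degree | $O(m^{-1/2})$ (known) |
| BFS, $m\le\sqrt n$ | power-law tail bound | $\Theta((\log m)^{-\gamma})$ |
| BFS, $m=fn$ | power-law tail bound | $\Theta((\log n)^{-2\gamma})$ |
| DFS, SBS, RDS, $m\le n^{1-\varepsilon}$ | bounded degree | $\Theta(1)$ |

**Table I.** Errors from one crawl. The lower bounds hold under the conditions of Theorems 1 and 2.

*Scope.* Graphs are static and undirected, and seeds are uniform. Our lower bounds are worst-case statements, so they do not contradict [1]. Theorem 1 is sharp for attributes of bounded mean square. For binary attributes and for the average degree, it determines the exponent within a factor of two. In Theorem 2, the gap is a small constant and the degree bound a large one, both depending on $\varepsilon$ and $b$. We do not treat Forest Fire.

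*Outline.* Section II reviews earlier work. Sections III and IV define the crawls and the graphs. Section V corrects the bias of BFS, and Section VI proves this correction optimal. Section VII constructs the trap. Sections VIII and IX give recommendations and conclusions.

## II. Related Work

*Corrections based on a model.* The main estimator of [1] and the successive-sampling estimator of Gile [2] rest on the configuration model. Recent work treats homophily [3] and latent geometry [4]. We assume no generative model.

*Corrections on arbitrary topologies.* Unbiased estimators for BFS and snowball samples appear in [1, Sec. VIII] and [5]. We study the smallest error that any estimator can achieve. Chierichetti and Haddadan [6] prove lower bounds for crawlers that may choose their queries freely. Our bounds measure the additional cost of committing to a particular traversal.

*RDS with and without replacement.* The Volz–Heckathorn estimator [7] treats recruitment as a random walk. In the branching model with replacement, Rohe [8] found a threshold beyond which the variance decays at a slower polynomial rate. Roch and Rohe [9] recovered variance $O(1/m)$ for a fixed chain with known covariance. Simulations have found the effect of replacement to be small on some real networks [10].

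The closest predecessor of Theorem 2 is the work of Guntuboyina, Barbour and Heimer [11]. They show by simulation that two networks with the same degrees can have very different inclusion probabilities, which obstructs Horvitz–Thompson weighting. Theorem 2 applies to all estimators, holds without bottlenecks, and remains true when the network is known.

*Borrowed tools.* Our BFS estimator combines the ratio weighting of [7] with classical Chebyshev acceleration [12], which is also used in gossip averaging [13]. Layers of hubs with doubly exponential degrees are familiar from distances in random graphs with $2<\tau<3$ [14]. We expose edges on the fly, as in [1]. To our knowledge, the new ingredients are the sharp depth bound for BFS on arbitrary power-law topologies, the graphs that attain it with a prescribed spectral bound, and the trap.

## III. Graph Exploration Techniques

Let $G=(V,E)$ be simple and connected, with degrees $k_v$ and average degree $\langle k\rangle$. An attribute $x:V\to\mathbb R$ has mean $x_{\rm av}=|V|^{-1}\sum_v x(v)$.

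A crawl starts at a uniformly random seed and samples at most $m$ nodes. Its *record* lists these nodes in order, with their attributes and neighbor lists. An *estimator* is any function of the record, possibly randomized. It has *error* $\delta$ on a class of instances if, on each instance, it is within $\delta$ of its target with probability at least $0.9$.

### A. Random walks (baseline)

The walk moves to a uniform neighbor. Let $P$ be its transition matrix and $\pi_v=k_v/2|E|$ its stationary law. Let $\lambda(G)$ be the largest modulus of an eigenvalue of $P$ other than the top eigenvalue $1$. If $\langle k\rangle$ is bounded and $\lambda(G)$ is bounded away from $1$, the usual ratio estimator has error $O(m^{-1/2})$ for attributes of bounded mean square.

### B. Graph traversals

1) *BFS* samples nodes in order of distance from the seed. Ties may be broken by any rule based on the record and on independent randomness.

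2) *DFS* moves to a uniformly random unsampled neighbor, and backtracks when there is none.

3) *SBS with $b$ names* processes the sampled nodes in first-in first-out order. Node $v$ names $\min(b,k_v)$ distinct neighbors uniformly at random. Those not yet sampled join the sample.

4) *RDS with $b$ coupons* is the same, except that $v$ chooses among its unsampled neighbors. It takes all of them if there are at most $b$.

## IV. Graph Model $\mathcal G_n(\tau,A,\lambda)$

Fix $\tau>2$, $A\ge1$ and $0<\lambda<1$. The class $\mathcal G_n(\tau,A,\lambda)$ consists of the graphs with $2\le|V|\le n$, $\lambda(G)\le\lambda$ and
$$|\{v:k_v\ge k\}|\le A|V|\,k^{1-\tau}\qquad\text{for all }k\ge1. \tag{1}$$
Condition (1) is only an upper bound on the tail. We write
$$\theta=\frac{\tau-1}{\tau-2},\qquad \rho=\frac{\lambda}{1+\sqrt{1-\lambda^2}},\qquad \gamma=\frac{\log(1/\rho)}{\log\theta},\qquad \Lambda=\frac{\log m\,\log n}{\log(2n/m)}.$$
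Thus $\lambda=2\rho/(1+\rho^2)$ and $\rho=\theta^{-\gamma}$. For $2\le m\le n$ we have $\Lambda\ge\log m$. The ball of radius $r$ around $u$ is $B_r(u)$. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

We use three known facts.

- **(F1)** Fix an even $d\ge4$ and $\eta>0$. A uniformly random simple $d$-regular graph has $\lambda(G)\le(2\sqrt{d-1}+\eta)/d$ with probability tending to one as its size grows [15], [16].
- **(F2)** For fixed $d$, the $d$-regular configuration model on a large node set is simple with probability bounded away from zero. Conditioned on being simple, it is uniform [17].
- **(F3)** Let $\Phi$ be the minimum ratio of boundary edges to total degree, over node sets with at most half of the total degree. The second largest eigenvalue of $P$ satisfies $\Phi^2/2\le1-\lambda_2\le2\Phi$ [18].

## V. Correcting the Bias of BFS

### A. The optimal error (first main result)

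**Theorem 1.** Consider one BFS with budget $m$ on $\mathcal G_n(\tau,A,\lambda)$.

(a) For $2\le m\le n$, there is an estimator of $x_{\rm av}$ with error at most $C\Lambda^{-\gamma}$ over all $x$ with $|V|^{-1}\sum_vx(v)^2\le1$. The same bound holds for estimating $\langle k\rangle$.

(b) Suppose that $\rho^2$ is rational and $A\ge A_0(\tau,\lambda)$, and fix $f<1$. For all large $n$ and all $2\le m\le fn$, every estimator of $x_{\rm av}$ has error at least $c\Lambda^{-\gamma}$ over these attributes, even if it is given $G$.

(c) Under the conditions of (b), the error is at least $c\Lambda^{-2\gamma}$ for $\{0,1\}$-valued attributes, even given $G$. It is also at least $c\Lambda^{-2\gamma}$ for $\langle k\rangle$, even given $|V|$.

The classes grow with $\lambda$. Hence, for irrational $\rho^2$, parts (b) and (c) hold with any exponent $\gamma'>\gamma$, once $A$ is large enough in terms of $\gamma'$.

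We prove (a) in this section, and (b) and (c) in the next.

### B. Estimation from a complete ball

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put $F_r(z)=T_r(z/\lambda)/T_r(1/\lambda)$. For the seed $u$, define
$$X=\big(F_r(P)(x/k)\big)(u),\qquad Y=\big(F_r(P)(1/k)\big)(u),$$
where $x/k$ is the function $v\mapsto x(v)/k_v$. Both numbers can be computed from any sample that contains $B_r(u)$.

**Lemma 1.** Suppose that $\lambda(G)\le\lambda$, $\langle k\rangle\le\bar k$, and $x$ has mean square at most one. Clip $X/Y$ to $[-1,1]$ and $1/Y$ to $[1,\bar k]$, choosing any values in these intervals if $Y=0$. With probability at least $0.95$, the results are within $52\bar k\rho^r$ of $x_{\rm av}$ and within $26\bar k^2\rho^r$ of $\langle k\rangle$, respectively.

*Proof:* We have $F_r(1)=1$, and $|F_r|\le2\rho^r$ on $[-\lambda,\lambda]$. The function $g=x/k$ has $\pi$-mean $x_{\rm av}/\langle k\rangle$, and $1/|V|\le\langle k\rangle\pi_u$. The spectral theorem gives
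$$\mathbb E\big(X-x_{\rm av}/\langle k\rangle\big)^2\le4\rho^{2r}\langle k\rangle\sum_v\pi_vg(v)^2\le4\rho^{2r}.$$
Taking $x\equiv1$ gives the same bound for $Y-1/\langle k\rangle$. So both deviations are at most $\delta=13\rho^r$ with probability at least $0.95$.

If $\delta\le1/(2\bar k)$, then on this event $Y\ge1/(2\bar k)$, and the two errors are at most $4\bar k\delta$ and $2\bar k^2\delta$. For larger $\delta$, clipping gives the same bounds. ∎

### C. How many stages BFS completes

**Lemma 2.** For $2\le m\le n$ there is an integer $r\ge0$ with $\theta^r\ge c\Lambda$ such that, in every $G\in\mathcal G_n(\tau,A,\lambda)$, a uniform seed $u$ satisfies $|B_r(u)|\le m$ with probability at least $0.95$.

*Proof:* By (1), a set $U$ of $s|V|$ nodes satisfies
$$\sum_{v\in U}k_v\le|V|\sum_{k\ge1}\min(s,Ak^{1-\tau})\le A_1|V|s^{1/\theta} \tag{2}$$
for a constant $A_1$, as we see by splitting the sum at $k=s^{-1/(\tau-1)}$. Adding the neighbors of $U$ therefore raises its density to at most $(1+A_1)s^{1/\theta}$. Iterating, with $A_2=(1+A_1)^{\tau-1}$, we get
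$$|\{v:\operatorname{dist}(v,U)\le i\}|\le A_2|V|\,s^{\theta^{-i}}. \tag{3}$$
We apply (3) first around the hubs and then around the seed.

*Early stages.* Fix $j$, and put $K_i=\exp(\alpha\theta^i(j-i))$ for $0\le i<j$. By (1) and (3), the probability that $B_i(u)$ contains a node of degree at least $K_i$ is at most $AA_2e^{-\alpha(\tau-1)(j-i)}$. For a large constant $\alpha$, these probabilities sum to at most $0.05$.

Outside these events, $|B_{i+1}(u)|\le2K_i|B_i(u)|$ for all $i<j$. Hence, for a constant $A_3$,
$$\log|B_j(u)|\le\sum_{i<j}\log(2K_i)\le A_3\theta^j.$$
Let $j$ be the largest positive integer with $A_3\theta^j\le\frac12\log m$, or $j=0$ if there is none. Then $\theta^j\ge c\log m$, and $|B_j(u)|\le\sqrt m$ with probability at least $0.95$.

*Late stages.* On that event, (3) and $|V|\le n$ give
$$|B_{j+i}(u)|\le A_2\,n^{1-\theta^{-i}/2}.$$
Let $i$ be the largest positive integer for which the right side is at most $m$, or $i=0$ if there is none. The condition fails at $i+1$, so $\theta^i\ge c\log n/\log(2n/m)$. Take $r=i+j$. ∎

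*Proof of Theorem 1(a):* Equation (2) with $s=1$ gives $\langle k\rangle\le A_1$. Apply Lemma 1 with the radius of Lemma 2. With probability at least $0.9$, the sample contains $B_r(u)$ and the error is at most $C\rho^r=C\theta^{-\gamma r}\le C\Lambda^{-\gamma}$. ∎

## VI. Optimality of the Correction

We build a graph from layers. The positive layers contain hubs, which exhaust the budget as quickly as Lemma 2 permits. The negative layers shrink as slowly as the spectral bound permits. BFS stops before it reaches the last of them.

### A. Construction

Write $\rho^2=\mu/\nu$ with positive integers $\mu<\nu$, and fix an integer $w\ge2/\lambda+\mu/\rho$. By (F1), we can fix a multiple $D$ of four such that $D$-regular and $D/2$-regular graphs with eigenvalue bound $\lambda$ exist on every sufficiently large number of nodes.

*Layer sizes.* Fix a large constant $e_*$, and let $L$ be the largest integer with $\theta^{1-L}\log_2n\ge e_*$. Put $\ell=\theta^{-L}\log_2n$, so that $e_*/\theta\le\ell<e_*$. Let $e_j=\lceil\ell\theta^j\rceil$. The layers have sizes
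$$|V_{-j}|=N\rho^{2j}\ \ (0\le j\le3L),\qquad |V_j|=N2^{-e_j}\ \ (1\le j<L),\qquad |V_L|=1.$$
Here $N$ is the largest multiple of $w\nu^{3L}2^{e_{L-1}}$ for which the total is at most $n$. This modulus is at most $n^{1/\theta}(\log n)^{O(1)}=o(n)$. Hence the total is $(1-o(1))n$, and $N\ge cn$.

For $1\le j\le L$, put $t_j=|V_{j-1}|/|V_j|$. Since $1-1/\theta=1/(\tau-1)$,
$$\log_2t_j=\frac{\ell\theta^j}{\tau-1}+O(1),\qquad \log_2\frac n{|V_j|}=\ell\theta^j+O(1). \tag{4}$$
We take $e_*$ large enough that every $t_j\ge\max(10,4/\lambda^2)$ when $n$ is large.

*Edges.* To *join* two layers, split each into $Q$ equal blocks, indexed by the nodes of a $D$-regular graph $H$ with $\lambda(H)\le\lambda$. Connect a block of one layer completely to a block of the other whenever their indices are adjacent in $H$. We add the following edges.

- For $1\le j<L$, join $V_{j-1}$ to $V_j$, with block sizes $t_j$ and $1$.
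- Connect the single node of $V_L$ to all of $V_{L-1}$.
- For $0\le j<3L$, join $V_{-j}$ to $V_{-j-1}$, with block sizes $\nu$ and $\mu$.
- Join $V_0$ to itself, using one partition into blocks of size $w$.

Every $Q$ used here is an integer and tends to infinity with $n$.

For $2\le h\le3L$, let $G_h$ be the graph induced by the layers $j\ge-h$. Let $G_h'$ be the same graph, except that its lowest join uses a $D/2$-regular $H$.

### B. Degrees and spectrum

**Lemma 3.** For large $n$, both $G_h$ and $G_h'$ belong to $\mathcal G_n(\tau,A_0,\lambda)$, where $A_0$ depends only on $\tau$ and $\lambda$.

*Proof:* Degrees are bounded in the layers $j\le0$. In a layer $j\ge1$ they are at most $2Dt_j$, and (4) gives $|V_j|\le Cnt_j^{1-\tau}$. These layer sizes decrease geometrically and $|V|\ge cn$, so (1) follows.

All nodes of a layer have the same number of neighbors in any given layer. Thus $P$ preserves two complementary orthogonal spaces: the functions with zero sum on each layer, and the functions constant on each layer.

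Let $g$ be in the first space. The adjacency matrix of a join is the tensor product of that of $H$ with an all-ones matrix. So the edge set $E'$ of any join satisfies
$$2\Big|\sum_{uv\in E'}g(u)g(v)\Big|\le\lambda\sum_{uv\in E'}\big(g(u)^2+g(v)^2\big).$$
The edges at $V_L$ satisfy this too, since $g$ vanishes on $V_L$. Summing gives $|\langle g,Pg\rangle_\pi|\le\lambda\|g\|_\pi^2$.

On the second space, $P$ acts as a reversible chain $\bar P$ on the layers, with stationary law $\bar\pi$. Only state $0$ has a loop. Set $\phi_j=(2/\lambda)^j$ for $j\ge0$ and $\phi_j=\rho^j$ for $j\le0$. Define $R_i=\sum_{j\ne i}\bar P_{ij}\phi_j/\phi_i$.

- For $i>0$, we have $R_i\le\lambda/2+2/(\lambda t_i)\le\lambda$.
- For $i<0$, the number $R_i$ is an average of $\rho$, with weight $\nu$, and $1/\rho$, with weight at most $\mu$. Hence $R_i\le(\nu\rho+\mu/\rho)/(\nu+\mu)=\lambda$.
- For $i=0$, we have $R_0=(2/\lambda+\mu/\rho)/(w+1+\mu)\le\bar P_{00}$.

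Reversibility and the inequality $2|g_ig_j|\le g_i^2\phi_j/\phi_i+g_j^2\phi_i/\phi_j$ (the Schur test) now give
$$\Big|\sum_{i\ne j}\bar\pi_i\bar P_{ij}g_ig_j\Big|\le\sum_i\bar\pi_iR_ig_i^2\le\lambda\|g\|_{\bar\pi}^2+\bar\pi_0\bar P_{00}g_0^2.$$
Adding the loop term shows that $\langle g,\bar Pg\rangle_{\bar\pi}\ge-\lambda\|g\|_{\bar\pi}^2$ for all $g$. On the hyperplane $g_0=0$, we also have $\langle g,\bar Pg\rangle_{\bar\pi}\le\lambda\|g\|_{\bar\pi}^2$. By the min-max principle, all eigenvalues but one lie in $[-\lambda,\lambda]$. In particular, the graph is connected. ∎

### C. The budget runs out early

Choose a constant $j_0=j_0(f)$ such that, for large $n$, the layers $j\ge-j_0$ contain at least $\max(f,0.9)\,n$ nodes. Call a seed *typical* if its layer is between $-j_0$ and $0$. The positive layers contain at most $n/9$ nodes. Hence, when $h\ge j_0$, a seed is typical with probability at least $3/4$.

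**Lemma 4.** For large $n$ and $2\le m\le fn$, there is an $r\le2L+2j_0$ with $\theta^r\le C\Lambda$ that has the following property. For every $j_0+2\le h\le3L$ and every typical seed $u$, we have $|B_r(u)|\ge m$ in both $G_h$ and $G_h'$.

*Proof:* Every node outside $V_L$ has a neighbor in the next higher layer. A typical seed thus reaches layer $j\ge1$ within $j_0+j$ steps. This has two consequences:

- (i) $|B_{j_0+j+1}(u)|\ge t_j$ for $1\le j\le L$.
- (ii) For $-j_0\le j\le L$, the ball $B_{j_0+2L-j}(u)$ contains every layer from $j$ upward, by paths through $V_L$.

If $m\le t_L$, use (i) with the least $j$ such that $t_j\ge m$. By (4), $\theta^j\le C\log m\le C\Lambda$.

Otherwise $\log m\ge c\log n$. If $m\le|V_1|$, use (ii) with the largest $j$ such that $|V_j|\ge m$. Then $|V_{j+1}|<m$, so (4) gives $\theta^j\ge c\log(2n/m)$. If $m>|V_1|$, use (ii) with $j=-j_0$, and note that $\log(2n/m)\le C$. In both cases,
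$$\theta^{\,j_0+2L-j}\le\frac{C\log^2n}{\log(2n/m)}\le C\Lambda.\qquad∎$$

*Proof of Theorem 1(b) and (c):* Take $r$ from Lemma 4 and put $h=j_0+r+2$. This is at most $3L$ for large $n$. From a typical seed, BFS samples no node of $V_{-h}\cup V_{-h+1}$. The lowest layer has density
$$\sigma=|V_{-h}|/|V|\ge c\rho^{2r}\ge c\Lambda^{-2\gamma}.$$
Consider three pairs of instances.

1. On $G_h$, the attributes $0$ and $\sigma^{-1/2}\mathbf 1_{V_{-h}}$ have mean square at most one. Their means differ by $\sqrt\sigma$.
2. On $G_h$, the means of $0$ and $\mathbf 1_{V_{-h}}$ differ by $\sigma$.
3. The graphs $G_h$ and $G_h'$ have the same nodes. Their average degrees differ by $D\nu\sigma$.

Run the two instances of a pair with the same seed and the same randomness. The records coincide with probability at least $3/4$. An estimator with error $\delta$ is accurate on both instances with probability at least $0.8$. These events intersect, so $2\delta$ is at least the difference between the targets. ∎

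## VII. Traversals That Cannot Be Corrected

### A. The trap (second main result)

**Theorem 2.** Fix $0<\varepsilon<1$ and an integer $b\ge2$. There are constants $\Delta$ and $\lambda<1$ such that, for every large $n$, there is a graph $G$ with $n/2\le|V|\le n$, degrees at most $\Delta$ and $\lambda(G)\le\lambda$, on which the following holds. Run DFS, RDS with $b$ coupons, or (if $b\ge3$) SBS with $b$ names, with any budget $m\le n^{1-\varepsilon}$.

(a) The crawl always collects $m$ nodes. Yet for a fixed set $U$ with $|U|\ge|V|/2$, the expected number of sampled nodes in $U$ is at most $C$.

(b) Given $1\le s\le n^{1-\varepsilon}$ independent crawls, every estimator of $x_{\rm av}$ has error at least $c/\sqrt s$ over the $\{0,1\}$-valued attributes on $G$, even if it is given $G$.

(c) The bound $c/\sqrt s$ also holds for estimating $\langle k\rangle$ over the graphs on $V$ with degrees at most $\Delta$ and eigenvalue bound $\lambda$.

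Parts (b) and (c) are sharp, since averaging over the seeds alone has error $O(1/\sqrt s)$. By contrast, one BFS on these graphs has error $O(m^{-c})$, by Lemma 1 and the bound $|B_r(u)|\le\Delta^{r+1}$.

A smaller budget gives an initial part of the same record, so we take $m=\lfloor n^{1-\varepsilon}\rfloor$. The auxiliary symbols of Sections V and VI are redefined below.

### B. Construction

Fix an integer $z\ge\max(3,2/\varepsilon)$, and put
$$\beta=2^{-z},\qquad K=10b\beta^{-4},\qquad L=3+\lceil(\log_2n)/z\rceil.$$
Then $m\beta^{L-3}\le1$ and $2^L\le16n^{\varepsilon/2}$.

*Cells.* A *cell* has $\kappa=4K+7$ nodes, namely four *hubs* and a path called the *rim*. In order, the rim consists of an end node, four *segments* of $K$ nodes each, a spare node, and a second end node. Hub $i$ is adjacent to every node of segment $i$. Each hub carries one *up port*, and each end of the rim carries one *down port*.

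A cell may be *marked* by adding an edge from the fourth hub to the spare node, which then counts as part of the fourth segment. Lemmas 5–7 hold for every fixed choice of marks.

*Levels.* Put $M=\lfloor n/(\kappa(2^L-1))\rfloor$, so that $M\ge Km$ for large $n$. For $1\le j\le L$, level $j$ consists of $2^{L-j}M$ cells. We call level $1$ the *top* and level $L$ the *pool*. The total number of nodes lies in $[n/2,n]$. More than half of them are in the top, which will be the set $U$.

*Wiring.* We pair the ports and place an edge, called a *link*, between the nodes of each pair.

- For $j<L$, match the down ports of level $j$ to the up ports of level $j+1$ uniformly at random.
- Pair the up ports of the top uniformly at random among themselves.
- Pair the down ports of the pool deterministically, so that its rims form one cycle.

The random matchings are independent. Every cell has at least four randomly wired ports. The graph is simple and has degrees at most $\Delta=K+2$.

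A cell has twice as many links upward as downward, which gives expansion. We will see that a crawl nevertheless tends to leave each cell downward.

### C. Expansion

Contract each top cell to a point. Let $\mathcal E$ be the event that the links within the top form a simple 4-regular graph with eigenvalue bound $7/8$. By (F1) and (F2), $\mathbb P(\mathcal E)\ge c$.

**Lemma 5.** There is a constant $\lambda<1$ such that $\lambda(G)\le\lambda$ for every wiring in $\mathcal E$.

*Proof:* Let $\mathcal A$ be a set of cells with $e$ boundary links and with $a_j$ cells in level $j$. Passing to the complement if necessary, assume that it contains at most half of the top. By (F3), $e\ge a_1/4$. Counting the links between levels gives
$$e\ge\sum_{j<L}(4a_{j+1}-2a_j)\ge2|\mathcal A|-4a_1.$$
Hence $|\mathcal A|\le9e$.

Now let $W$ be a node set with $e$ boundary edges. It splits at most $e$ cells, so the cells contained in $W$ have at most $7e$ boundary links. Therefore $W$ or its complement has at most $64\kappa e$ nodes. Since degrees are bounded, (F3) bounds $\lambda_2$ away from $1$.

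Finally, both shapes of cell are connected and contain a triangle. So the quadratic form $\sum_{uv}(g(u)+g(v))^2$ is positive definite on each of them. Summing over cells shows that this form is at least $c\sum_vk_vg(v)^2$ on $G$. This bounds the least eigenvalue of $P$ away from $-1$. ∎

### D. Snowball Sampling and RDS

A cell is *touched* once one of its nodes is sampled. Let $T$ be the number of top cells that the crawl touches.

**Lemma 6.** For every wiring and seed, SBS with $b\ge3$ and RDS with $b\ge2$ collect $m$ nodes and satisfy $\mathbb ET\le4$.

*Proof:* Rim nodes have degree at most three. So once a rim node other than the seed is processed, all its neighbors are sampled. For RDS, this uses the fact that its recruiter is already sampled. Also, once a hub or the seed is processed, it has a sampled neighbor on the rim of its own cell.

Suppose that the queue empties. In the seed's cell, the sample then runs along the rim away from the seed and through a down port. It does the same in each lower level, and finally covers the cycle in the pool. That cycle has more than $m$ nodes, so the budget must have been reached first.

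Next we show that, given the past, a hub recruits through its up port with probability at most
$$\eta=2b/K\le\beta/32.$$
This is immediate for SBS. For RDS, it suffices to show that at most 16 nodes of the segment have been sampled when the hub is processed.

The queue processes generations in order. Let $g$ be the earliest generation among those segment nodes. The hub has generation at most $g+2$, where the second step is needed only if the seed lies in the segment and omits the hub. Thus only generations $g,\dots,g+3$ can be present in the segment. Until the hub is processed, the segment is sampled along at most four fronts, one from each end and two from the seed. Each front gains at most one node per generation, which gives the bound 16.

Let $Z_j$ be the expected number of touched cells in level $j$. Let $I_j$ indicate that the seed is in level $j$. Then $Z_L\le m$, and
$$Z_1\le I_1+4\eta(Z_1+Z_2),\qquad Z_j\le I_j+2Z_{j-1}+4\eta Z_{j+1}\quad(1<j<L).$$
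For $Z=\sum_{j<L}\beta^{j-1}Z_j$, it follows that
$$Z\le1+(2\beta+4\eta+4\eta/\beta)Z+4\eta\beta^{L-2}m\le2+Z/2.$$
Hence $\mathbb ET=Z_1\le Z\le4$. ∎

### E. Depth First Search

DFS needs a different argument, because backtracking can force it upward.

**Lemma 7.** For every seed, DFS satisfies $\mathbb ET\le2+\beta^{-2}$, where the expectation is also taken over the unconditioned random wiring.

*Proof:* Let each node scan its edges in a uniformly random order. Reveal the partner of a randomly wired port only when it is scanned, and call each revelation a *step*. Each node has at most one port, so there are at most $m$ steps. If a random link is crossed at all, it is first crossed at the step that reveals it.

We use a standard property of DFS. If it enters a connected set of unsampled nodes at $v$, then all those nodes become descendants of $v$, and all their edges are scanned before it backtracks from $v$.

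*1) Bad steps are rare.* A step is a *collision* if the partner lies in a touched cell. At least $4M-2m$ partners are available, and at most $4m$ of them lie in touched cells. A collision therefore has conditional probability at most $2/K$.

Any other step enters an untouched cell. By the property above, the next step is made from that same cell if it is outside the pool. If the cell is in the pool, the next step is made from the pool. Call a step a *slip* if it enters an untouched cell outside the pool and the next step uses an up port.

To bound the probability of a slip, suppose that DFS arrives along the rim at an unsampled segment of length $K'\ge K$ whose hub is also unsampled. It moves to the hub from the $i$-th node of the segment with probability $2^{-i}$. It then scans the up port before all the remaining segment nodes with probability $1/(K'-i+1)\le i/K$. The total probability is at most $\sum_i i2^{-i}/K=2/K$.

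In all other cases, DFS reaches the far end of the segment without making a step. Indeed, any stretch of rim that it skips by way of the hub is a dead end with no ports.

If DFS enters the cell at a hub, it moves to the rim and then follows the rim in one direction. So, whatever the entry node, it passes at most four segments before reaching a down port. A slip has conditional probability at most $8/K$.

Call collisions and slips *bad*. Given the past, each step is bad with probability at most $10/K\le\beta^4$. Whether it is bad is decided before the next partner is revealed. For a fixed interval $J$ of step numbers, let $B(J)$ count the bad steps in $J$. A union bound over the subsets of $J$ gives
$$\mathbb P\big(4B(J)\ge y\big)\le2^{|J|}\beta^y\qquad\text{for every real }y. \tag{5}$$

*2) Backtracking requires collisions.* Suppose that step $t$ enters an untouched top cell. Let $\Gamma$ be the DFS stack at that moment, which is a path from the seed to the entry node. If $\Gamma$ meets the pool, let $t_0$ be the step at which it leaves the pool for the last time. Otherwise let $t_0=1$. Put $J=\{t_0,\dots,t\}$ and $B=B(J)$.

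Let $\mathcal C$ be the set of cells first touched from step $t_0$ through step $t$ whose first sampled node is not on $\Gamma$. DFS has already backtracked from these nodes. So all the randomly wired ports of these cells, at least $4|\mathcal C|$ in total, were revealed by steps in $J$.

A step that reveals one of these ports is either a collision or enters an untouched cell. In the second case, the entered cell belongs to $\mathcal C$: either it contains the port, or its entry node is a descendant of a node from which DFS has backtracked. Hence there are at most $B+|\mathcal C|$ such steps. Each reveals two ports, so
$$4|\mathcal C|\le2(B+|\mathcal C|),\qquad\text{that is,}\qquad|\mathcal C|\le B.$$

Every step of $J$ whose link is not on $\Gamma$ is a collision or first touches a cell of $\mathcal C$. Consequently, at least $|J|-2B$ steps of $J$ have their links on $\Gamma$.

*3) Reaching the top requires many bad steps.* Consider one of these links, revealed at a step $u>t_0$. It does not start in the pool, by the choice of $t_0$. If step $u-1$ was not bad, then by part 1 it entered an untouched cell outside the pool, and step $u$ goes down one level.

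So at most $B+1$ of these links fail to go down, and each of those goes up at most one level. The net increase of the level index along this part of $\Gamma$ is at least
$$(|J|-2B)-2(B+1)=|J|-4B-2.$$
The path ends in level $1$. If $\Gamma$ avoids the pool, we conclude that $4B\ge t-2$. If it meets the pool, we conclude that $4B\ge|J|+L-3$.

We now apply (5), sum over $t\le m$ and over the possible lengths of $J$, and add one for the seed's cell:
$$\mathbb ET\le1+\sum_{t\ge1}2^t\beta^{t-2}+m\sum_{l\ge1}2^l\beta^{\,l+L-3}\le2+\beta^{-2}.\qquad∎$$

### F. Proof of Theorem 2

Since $\mathbb P(\mathcal E)\ge c$, Lemma 7 gives $\mathbb E[T\mid\mathcal E]\le C$ for DFS with a uniform seed. Thus some wiring in $\mathcal E$, with no marks, has $\mathbb ET\le C$. Let $G$ be this graph. Lemmas 5 and 6 apply to it, and DFS spends its budget because $G$ is connected. At most $\kappa T$ sampled nodes lie in $U$, which proves (a).

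For (b) and (c), give each top cell an independent random bit. We compare two priors, under which a bit equals one with probability $\frac12+\delta$ or $\frac12-\delta$, where $\delta\le1/4$.

- For (b), use the graph $G$. Let $x$ equal the cell's bit on each top cell, and zero elsewhere.
- For (c), draw the wiring conditioned on $\mathcal E$ and disclose it to the estimator. Mark the top cells whose bit is one.

In both cases the target equals $a+a'\bar\xi$. Here $\bar\xi$ is the average of the bits, $a$ and $a'$ are deterministic, and $a'\ge1/\kappa$.

The $s$ records can be generated by reading a bit only when its cell is first touched. For every assignment of the bits, the expected number read is at most $Cs$. By the chain rule, the relative entropy between the two laws of the data is at most $Cs\delta^2$. Take $\delta=c/\sqrt s$ with $c$ small. Pinsker's inequality then bounds the total variation distance by $1/2$.

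There are at least $cn$ bits, and $n\delta^2\to\infty$. Under either prior, $\bar\xi$ is therefore within $\delta/2$ of its mean with probability $1-o(1)$. An estimator with error less than $a'\delta/2$ would distinguish the priors, with the two failure probabilities summing to at most $0.2+o(1)$. The total variation bound forces this sum to be at least $1/2$, a contradiction. ∎

## VIII. Practical Recommendations

When the goal is a node average and the crawler can be chosen, a random walk has the strongest guarantee among the methods considered here.

A BFS study should report the number of completed stages along with the covered fraction. Lemma 1 converts that number into a guarantee that needs no generative model, given bounds on $\lambda(G)$ and $\langle k\rangle$. Theorem 1 shows how little a large node count guarantees when degrees are heavy-tailed.

For DFS, SBS and RDS, a small sampling fraction and the absence of bottlenecks do not by themselves justify the random-walk approximation. A guarantee needs further assumptions on the network, or many independent seeds. Our examples are adversarial, and we do not claim that measured networks resemble them.

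## IX. Conclusion

The traversals that coincide on $RG(p_k)$ behave very differently on arbitrary topologies with a spectral gap. Under a power-law bound on the degrees, BFS can always be corrected, and under the conditions of Theorem 1 its optimal error has order $\Lambda^{-\gamma}$. DFS, SBS and RDS can collect $n^{1-\varepsilon}$ nodes of a bounded-degree expander and improve on their seeds by only a constant factor.

Three questions remain open here: the exact BFS exponent for binary attributes, the behavior of DFS at a fixed sampled fraction, and whether Forest Fire can be corrected.
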